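# Shrinking time-by-covariate interactions attains the exact limit on power and local robustness to dropout in Gaussian trials with many covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

With few baseline covariates, a correctly specified mixed model for repeated measures (MMRM) with time-by-covariate interactions is both efficient and protected against covariate-dependent dropout. We ask how far it can be improved when the number of covariates is a fraction $\kappa\in(0,1)$ of the sample size $n$. We assume linear Gaussian outcomes at a fixed number of visits and Gaussian covariates with unknown covariance. Dropout may depart from completely random by order $n^{-1/2}$, through a multinomial logit with arm-specific slopes. For every bound on this departure, we find the exact maximin asymptotic power, under completely random dropout, of tests that keep their level within the bound. The lower bound requires the outcome covariance explained by the covariates to be nonsingular. Explicit shrinkage estimators attain it. One of them has no first-order dropout bias and strictly smaller variance than the interacted MMRM. If there is any dropout, further power is available, but only at the price of bias.

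## 1 Introduction

Many trials measure an outcome at several visits but target the treatment effect at the last one. The intermediate visits are meant to increase power and to limit the damage done by dropout.

Schuler [1] showed that MMRM need not do either if its covariate coefficients are shared across visits. Without dropout it is at best as efficient as ANCOVA, and adding time-by-covariate interactions (MMRM⊗) makes the two equal. MMRM⊗ is also unbiased under covariate-dependent dropout when its linear model holds. Wang and Du [2] proved that it is no less precise than ANCOVA in 1:1 trials with completely random missingness, even if misspecified. These results fix the number of covariates $K$. In that regime a correctly specified MMRM⊗ is a maximum likelihood estimator and cannot be improved to first order.

The interactions cost $K$ parameters per visit, however. The discussion in [1] expects its conclusions to persist with more covariates. We show that they change when $K/n\to\kappa>0$, and we determine exactly how much can be gained. In the Gaussian model of section 2:

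- MMRM⊗ can be strictly improved without incurring first-order bias from local covariate-dependent dropout.
- Intermediate outcomes generally increase power even when nobody drops out, although their treatment effects are unrestricted.
- Power and robustness conflict as soon as there is dropout. We find the whole trade-off between them, over all tests, when the explained covariance is nonsingular.

The closest earlier work concerns a single, fully observed outcome with proportionally many covariates. Wager et al. [3] link the variance of an adjusted estimator to its prediction error and analyze ridge regression. Jiang et al. [4] optimally combine adjusted and unadjusted estimators. Our estimator reduces to such a combination in that case, for which we claim nothing new. Lu et al. [5] debias regression adjustment in the same regime. With missing outcomes, Celentano and Wainwright [6] estimate a mean consistently when the covariate covariance is known. In fixed dimension, Wolf et al. [7] borrow from secondary endpoints through a factor model, and [8, 9] relate efficiency loss to local missing-data bias. To our knowledge, no earlier work gives the attainable power under a robustness constraint with proportionally many covariates.

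We borrow several ideas. Shrinkage across outcomes is due to Efron and Morris [10] and underlies multivariate mixed models in genetics [11]. Our least favorable prior adapts a device of Kiefer and Schwartz [12]. Bias-aware tests and their two-point optimality proofs follow [13, 14], and the leave-one-out argument follows [15].

## 2 Estimators

**Notation.** Subjects $i=1,\dots,n$ are independent. Each has covariates $X_i\sim\mathcal N(\mu,V)$ in $\mathbb R^K$, treatment $W_i\sim\mathrm{Bernoulli}(\pi_1)$ and errors $\epsilon_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^J$. These are mutually independent, $V,\Sigma\succ0$, and $\pi_1=1-\pi_0\in(0,1)$ is known. The outcomes are

$$Y_i=\alpha+B^\top X_i+W_i\tau+\epsilon_i .$$

The target is $\tau_J=\ell^\top\tau$, where $\ell=(0,\dots,0,1)^\top$. Put $N=n\pi_0\pi_1$ and $w_i=(W_i-\pi_1)/\sqrt{\pi_0\pi_1}$.

We observe $X_i$, $W_i$ and the first $T_i\in\{0,\dots,J\}$ outcomes. Dropout is independent of the errors and satisfies

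$$P(T_i=j\mid X_i,W_i)\propto d_j\exp\{n^{-1/2}(X_i-\mu)^\top\gamma_{j,W_i}\}.\tag{1}$$

Here $d$ is a probability vector with $d_J>0$, and we write $p_j=\sum_{k\ge j}d_k$. Without loss of generality $\sum_jd_j\gamma_{j,a}=0$ in each arm $a$, and $\gamma_{j,a}=0$ if $d_j=0$. Dropout is missing completely at random (MCAR) when $\gamma=0$. We measure the departure from MCAR by

$$|\gamma|^2=\sum_{a,j}\pi_ad_j\,\gamma_{j,a}^\top V\gamma_{j,a}.$$

In a *trial sequence*, $J,\Sigma,d,\pi_1$ are fixed and all other parameters may vary with $n$, subject to

$$K/n\to\kappa\in(0,1),\qquad B^\top VB\to\Gamma,\qquad \limsup|\gamma|<\infty .$$

Thus $\Gamma$ is the $J\times J$ outcome covariance explained by the covariates. Let $\rho=\kappa/(1-\kappa)$.

**ANCOVA, MMRM and MMRM⊗.** ANCOVA regresses $Y_{iJ}$ on $(1,W_i,X_i)$ among completers. MMRM⊗ fits the outcome model by maximum likelihood with unstructured $\Sigma$. MMRM does the same with the columns of $B$ constrained to be equal.

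**The cost of dropout and of fitting covariates.** For $S\succ0$, let $\Omega_j(S)$ be the inverse of the leading $j\times j$ block of $S$, padded with zeros. Define

$$\mathcal I(S)=\sum_jd_j\Omega_j(S),\qquad \mathcal D(S)=\mathcal I(S)^{-1}-S,\qquad S:\Gamma=\Gamma(\Gamma+S)^{-1}S .$$

The first is the information matrix that appears in [1]. The second is the variance added by dropout, and the third is the parallel sum. Let $(\Xi,\Psi)$ be the unique solution (Lemma 4) of

$$\Xi=\rho\{\Sigma+\mathcal D(\Sigma+\Psi)\},\qquad \Psi=\Xi:\Gamma .\tag{2}$$

It will turn out that the other subjects' data reveal a subject's prognostic score up to independent noise with covariance $\Xi$. The best prediction of that score then has error covariance $\Psi$.

For $\theta\in[0,1]$ define

$$G_\theta=\Gamma\{\Gamma+(1-\theta)\Xi\}^{-1},\qquad \Xi_\theta=G_\theta\Xi,\qquad A_j=\mathcal I(\Sigma+\Xi_\theta)^{-1}\Omega_j(\Sigma+\Xi_\theta),$$

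with $G_1=I$. The symmetric matrix $\Xi_\theta$ increases from $\Xi_0=\Psi$ to $\Xi_1=\Xi$.

**The shrinkage estimator.** Let $\Delta\in\mathbb R^J$ be the difference in arm means of the available outcomes. Let $r_{ij}$ be the residual from the arm mean, set to zero if missing. Let $P$ be the projection onto the column space of the centered covariate matrix.

Treating the time-by-covariate coefficients as random effects gives the working covariance $I\otimes\Sigma+P\otimes\Gamma/\kappa$. Let $Q$ be the inverse of its submatrix at the observed entries, padded with zeros. Define

$$s=\mathbf S r,\qquad \mathbf S=\{P\otimes(\Gamma+\Xi)/\kappa-I\otimes\Xi\}\,Q,\tag{3}$$

$$\hat\tau^\theta=\Delta+\frac1{\sqrt{nN}}\sum_iw_i\big\{A_{T_i}(r_i-G_\theta s_i)+(G_\theta-G_0)s_i\big\}.\tag{4}$$

The braces equal $(r_i-G_0s_i)+(A_{T_i}-I)(r_i-G_\theta s_i)$. The first term is a covariate adjustment. Randomization protects it, so it uses the fully shrunken prediction $G_0s_i$. The second term corrects for dropout and has no such protection. The parameter $\theta$ undoes the shrinkage in that term only.

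In (2)–(4) we substitute $K/n$ for $\kappa$, empirical frequencies for $d$, and the moment estimates

$$\hat\Gamma_{jk}=\frac{r_{\cdot j}^\top(P-\frac KnI)\,r_{\cdot k}}{(n-K)\hat p_j\hat p_k},\qquad (\hat\Sigma+\hat\Gamma)_{jk}=\frac{r_{\cdot j}^\top r_{\cdot k}}{n\hat p_{\max(j,k)}}.\tag{5}$$

Negative eigenvalues of $\hat\Gamma$ are set to zero. If $\hat\Sigma$ is not positive definite it is replaced by $I$. The estimator needs no knowledge of $V$ and is defined even with more covariates than completers.

## 3 Efficiency

### 3.1 Theory

Put $a_j=A_j^\top\ell$, and define

$$v_\theta=\big[\Sigma+\Psi+\mathcal D(\Sigma+\Xi_\theta)\big]_{JJ},\qquad f_j=\{\Gamma+(1-\theta)\Xi\}^{-1}\Xi(a_j-\ell),\qquad q_\theta^2=\sum_jd_jf_j^\top\Gamma f_j,$$

$$b_\theta=(1-\theta)q_\theta,\qquad \sigma_\theta^2=v_\theta-\theta(1-\theta)q_\theta^2 .$$

In particular $\sigma_0^2=v_0$, $\sigma_1^2=v_1$ and $b_1=0$. We take the last two as definitions when $\Gamma$ is singular.

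**Theorem 1.** *Fix $\theta\in[0,1]$ and a trial sequence with $\Gamma\succeq0$. Every subsequence has a further subsequence along which*

$$\sqrt N(\hat\tau^\theta_J-\tau_J)\rightsquigarrow\mathcal N(\beta,\sigma_\theta^2)\quad\text{for some }|\beta|\le b_\theta\limsup|\gamma| .$$

*The plug-in estimates $\hat\sigma_\theta$ and $\hat b_\theta$ are consistent.*

So $\hat\tau^1$ has no first-order bias along any trial sequence. Its variance differs from that of $\hat\tau^0$ only in that dropout is charged at $\Xi$ instead of $\Psi$. The next result compares these with the standard estimators. All variances are on the $\sqrt N$ scale.

**Proposition 2.** *Consider a trial sequence, and write $\Sigma=LL^\top$ with $L$ lower triangular.*

*(a) If $\kappa<p_J$, MMRM⊗ and ANCOVA are asymptotically normal with no first-order bias, and*

$$v_1<v_\otimes=\sum_j\frac{L_{Jj}^2}{p_j-\kappa}\le v_{\rm ANCOVA}=\frac{\Sigma_{JJ}}{p_J-\kappa}.$$

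*(b) If $p_J<1$, then $v_0<v_1$. Moreover $v_\otimes/v_1\to\infty$ as $\kappa\uparrow p_J$, and $v_1/v_0\to\infty$ as $\kappa\uparrow1$.*

*(c) If $p_J=1$, then for every $\theta$,*

$$\sigma_\theta^2=\min_{x\in\mathbb R^J}v(x),\qquad v(x)=\Sigma_{JJ}+\rho\,x^\top\Sigma x+(\ell-x)^\top\Gamma(\ell-x).$$

*ANCOVA and MMRM⊗ have variance $v(\ell)$, and MMRM has variance $v(\Sigma^{-1}\mathbf 1/\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. Applying (4) to the last visit alone gives a strictly larger variance than $\sigma_\theta^2$ unless $\Gamma\ell$ is a multiple of $\Sigma\ell$.*

Part (c) can reverse the no-dropout ordering in [1]. If the coefficients really are shared, MMRM strictly beats MMRM⊗ unless $\Sigma\ell$ is a multiple of $\mathbf 1$. The shrinkage estimator is at least as good as both, whether or not they are shared.

### 3.2 Numerical illustration

The table evaluates the limiting variances for $J=3$, $\kappa=1/4$, $\Sigma=I$ and $\Gamma=\mathbf 1\mathbf 1^\top$. These are values of the formulas, not simulations.

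| $(p_1,p_2,p_3)$ | ANCOVA, MMRM⊗ | $v_1$, last visit only | $v_1$ | $v_0$ |
|---|---|---|---|---|
| $(1,1,1)$ | 1.33 | 1.25 | 1.10 | 1.10 |
| $(0.9,0.8,0.7)$ | 2.22 | 2.00 | 1.77 | 1.60 |

The errors are uncorrelated, so MMRM⊗ gains nothing from the intermediate visits. With dropout, $\hat\tau^1$ nevertheless has about 20% lower variance, and $\hat\tau^0$ about 28% lower.

## 4 Sensitivity to dropout

We now show that no procedure improves on the family (4). Fix a level $\alpha_0\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha_0)$. Fix $\kappa,\Sigma,\Gamma,d,\pi_1$ as well. For $R\in[0,\infty]$, call a sequence of tests *$R$-valid* if its rejection probability has limit superior at most $\alpha_0$ along every trial sequence with $\tau_J=0$ and $\limsup|\gamma|\le R$.

With the convention $\infty\cdot0=0$, Theorem 1 shows that for every $\theta$ the following test is $R$-valid:

$$\text{reject when }\ \sqrt N\,\hat\tau_J^\theta>z\hat\sigma_\theta+R\hat b_\theta .\tag{6}$$

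**Theorem 3.** *Let $\Gamma\succ0$, $h>0$ and $R\in[0,\infty]$, and put*

$$\mathcal E(h,R)=\Phi\Big(\max_{0\le\theta\le1}\frac{h-Rb_\theta}{\sigma_\theta}-z\Big).$$

*(a) For every $R$-valid test, even one that knows $\Sigma$, $\Gamma$ and $d$, there is a trial sequence with $\gamma=0$ and $\tau_J=h/\sqrt N$ along which the power has limit superior at most $\mathcal E(h,R)$.*

*(b) For a maximizing $\theta$, the power of (6) tends to $\mathcal E(h,R)$ along every such sequence. The choice $\theta=0$ is a maximizer when $R=0$, and $\theta=1$ is a maximizer when $R=\infty$.*

Hence, for $\Gamma\succ0$, $v_0$ is the best achievable variance if MCAR is assumed. Likewise $v_1$ is the best achievable variance without first-order bias under (1). At these two endpoints the optimal test requires no unknown parameter. For intermediate $R$ the best $\theta$ depends on the parameters, but every $\theta$ is valid.

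Suppose also that $p_J<1$. Then $b_\theta>0$ for $\theta<1$, because $a_j\ne\ell$ for $j<J$. We also have $\sigma_\theta\ge\sigma_0$ by Theorem 3(b), and $\sigma_1>\sigma_0$. Therefore $\mathcal E(h,R)<\mathcal E(h,0)$ for every $R>0$. Any test that attains the MCAR optimum must exceed its level under arbitrarily small local departures from MCAR.

## 5 Discussion

When covariates are few, full time-by-covariate interactions deliver efficiency and robustness together. When covariates are many, the interactions should be shrunk, and the two goals separate. In the model studied here, Theorem 3 gives the exact limit on both.

The robustness we attain is local. MMRM⊗ remains unbiased under covariate-dependent dropout of any size and form, whereas Theorem 1 covers only (1). The lower bound with $R=\infty$ does apply to every test that is valid under all covariate-dependent dropout. We do not know whether such a test can attain $v_1$.

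The attainment proof uses Gaussian covariates, Gaussian errors and a constant treatment effect. The lower bound carries over to any larger model. It is a worst case over $V$ and the direction of $B$, so sparsity or external knowledge of $V$ may permit further gains.

## A Additional notation and setup

Limits of random quantities are in probability unless stated otherwise. A matrix is *bounded* if its operator norm is bounded uniformly in $n$. The $J\times J$ blocks of an $nJ\times nJ$ matrix $\mathbf M$ are written $\mathbf M_{ik}$.

If $S=LL^\top$ with $L$ lower triangular, then $\Omega_j(S)=L^{-\top}\mathrm{diag}(1\{k\le j\})L^{-1}$. Hence

$$\mathcal I(S)^{-1}=L\,\mathrm{diag}(1/p_k)L^\top,\qquad \mathcal D(S)=\sum_{j=1}^J\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big)\{S-S\Omega_{j-1}(S)S\}.\tag{7}$$

The quadratic form of the braces at $y$ is the minimum of $(y-x)^\top S(y-x)$ over $x$ supported on the first $j-1$ coordinates. So $\mathcal D$ is positive semidefinite, increasing, and homogeneous of degree one. If $p_J<1$, adding a positive definite matrix to $S$ strictly increases $\mathcal D(S)_{JJ}$. Similarly,

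$$y^\top(S:\Gamma)y=\min_x\{x^\top Sx+(y-x)^\top\Gamma(y-x)\}.\tag{8}$$

So $S:\Gamma$ is increasing in $S$, is at most $\Gamma$, and satisfies $(\lambda S):\Gamma\preceq\lambda(S:\Gamma)$ for $\lambda\ge1$. Also $S-S:\Gamma=S(\Gamma+S)^{-1}S\succ0$.

**Lemma 4.** *Equation (2) has a unique solution with $\Xi\succ0$, and it is continuous in $(\Sigma,\Gamma,\kappa,d)$. If $\kappa<p_J$ and $\Sigma=LL^\top$, then $\Xi\preceq\Xi_\infty:=L\,\mathrm{diag}\{\kappa/(p_k-\kappa)\}L^\top$.*

*Proof.* The map $\Xi\mapsto\rho\{\Sigma+\mathcal D(\Sigma+\Xi:\Gamma)\}$ is increasing, with values between $\rho\Sigma$ and $\rho\{\Sigma+\mathcal D(\Sigma+\Gamma)\}$. Its iterates from $\rho\Sigma$ therefore increase to a solution.

Let $\Xi,\Xi'$ be solutions and let $\lambda$ be minimal with $\Xi\preceq\lambda\Xi'$. If $\lambda>1$, applying the map gives $\Xi\preceq\lambda\Xi'-(\lambda-1)\rho\Sigma$, which contradicts minimality. Uniqueness follows by symmetry. Continuity follows from uniqueness and the bounds above.

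By (7), $\Xi_\infty=\rho\{\Sigma+\mathcal D(\Sigma+\Xi_\infty)\}$. Since $\Xi_\infty:\Gamma\preceq\Xi_\infty$, all the iterates stay below $\Xi_\infty$. ∎

The $w_i$ are independent and bounded, with mean zero and variance one. Let the vector $y$ and the bounded matrix $\mathbf M$ be independent of $W$. Computing conditional second moments gives

$$\mathbb E\Big[\big\|n^{-1/2}\textstyle\sum_iw_iy_i\big\|^2\,\Big|\,y\Big]=\|y\|^2/n,\tag{9}$$

$$\frac1n\sum_{i,k}w_iw_k\mathbf M_{ik}-\frac1n\sum_i\mathbf M_{ii}\to0,\qquad \frac1n\sum_{i,k}w_i\mathbf M_{ik}\to0.\tag{10}$$

## B The analysis reduces to a single subject

### B.1 The one-subject model

Let $T\sim d$, $m\sim\mathcal N(0,\Gamma)$, $\epsilon\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\Xi)$ be independent. Put $e=m+\epsilon$ and $s=m+\xi$. The last coordinate of the braces in (4), with $e$ in place of $r_i$, is

$$\varphi=a_T^\top e-(a_T-\ell)^\top G_\theta s-\ell^\top G_0s .$$

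Note that $a_j$ is supported on the first $j$ coordinates, $\sum_jd_ja_j=\ell$, and $\sum_jd_jf_j=0$.

**Lemma 5.** *(a) $\mathbb E\varphi^2=\sigma_\theta^2$ and $\mathrm{Cov}(m,\varphi\mid T=j)=\Psi\ell+(1-\theta)\Gamma f_j$, where the last term is zero if $\theta=1$.*

*(b) If $\Gamma\succ0$, put $t=\{\Sigma+\Psi+\mathcal D(\Sigma+\Xi_\theta)\}\ell$ and $c_j=-\theta f_j$. Then*

$$\varphi=\mathbb E\big[t^\top\Omega_T(\Sigma)\epsilon+c_T^\top m\,\big|\,T,s,e_{1:T}\big].$$

*Proof.* By continuity we may assume $\Gamma\succ0$ throughout. We have

$$\Xi G_\theta^\top=\Xi_\theta,\qquad\Gamma G_\theta^\top=\Gamma-(1-\theta)\Xi_\theta,\qquad\Xi_\theta(a_j-\ell)=\Gamma f_j.$$

Given $T=j$, these identities yield the covariance in (a), as well as

$$\mathrm{Cov}(s,\varphi)=-\theta\Gamma f_j=\Gamma c_j,\qquad \mathrm{Cov}(e-s,\varphi)=(\Sigma+\Xi_\theta)a_j-(\Xi_\theta-\Psi)\ell .$$

The first $j$ coordinates of $(\Sigma+\Xi_\theta)a_j$ are those of $\mathcal I(\Sigma+\Xi_\theta)^{-1}\ell$. So the first $j$ coordinates of $\mathrm{Cov}(e-s,\varphi)$ are those of $t$. The variable $t^\top\Omega_j(\Sigma)\epsilon+c_j^\top m$ has the same covariances with $s$ and $(e-s)_{1:j}$. Since $\varphi$ is linear in these Gaussian vectors, (b) follows.

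By (b),

$$\mathbb E\varphi^2=\sum_jd_j\{t^\top a_j+c_j^\top\mathrm{Cov}(m,\varphi\mid T=j)\}=v_\theta-\theta(1-\theta)q_\theta^2 .\qquad∎$$

### B.2 The random-effects model

Let $P$ project onto the columns of an $n\times K$ standard Gaussian matrix, centered or uncentered. Given $P$, let $m\sim\mathcal N(0,P\otimes\Gamma/\kappa)$. Let $T_i\sim d$ and $\epsilon_i\sim\mathcal N(0,\Sigma)$ be independent of these and of each other. Using the true parameter values, put

$$e=m+\epsilon,\qquad u=Qe,\qquad \hat m=(P\otimes\Gamma/\kappa)u,\qquad s=\mathbf Se .$$

The matrices $Q$ and $\mathbf S$ are bounded. All covariances below are conditional on $(P,T)$.

**Lemma 6.** *(a) $n^{-1}\sum_i\|\mathrm{Cov}(m_i,\epsilon_i,s_i-m_i)-\mathrm{diag}(\Gamma,\Sigma,\Xi)\|\to0$.*

*(b) $n^{-1}\sum_i\|\mathbf S_{ii}\|\to0$.*

*(c) If $\Gamma\succ0$ and $P$ is uncentered, then $n^{-1}\sum_i\mathrm{Var}(t^\top u_i+c_{T_i}^\top\hat m_i)\to\sigma_\theta^2$, with $t$ and $c$ from Lemma 5.*

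*Proof.* The quantities in (a) and (b) are continuous in $\Gamma$, uniformly in $n$, so we may assume $\Gamma\succ0$. Centering changes $P$ by a matrix of rank at most two. It therefore changes $\mathbf S$ and the joint covariance matrix by bounded matrices of bounded rank, which alters the averages by $O(1/n)$. So we may assume that $P$ is uncentered. Write $x_i$ for the rows of the Gaussian matrix.

*Leaving one subject out.* Let $\check m_i$ and $\Psi_i$ be the conditional mean and covariance of $m_i$ given the other subjects' observed outcomes. The vector $m$ is the Gaussian matrix times a $K\times J$ coefficient matrix whose precision is $\sum_kx_kx_k^\top\otimes\kappa\Gamma^{-1}$. Define

$$\Lambda_i=\kappa\Gamma^{-1}+\Omega_{T_i}(\Sigma),\qquad \Pi=\sum_kx_kx_k^\top\otimes\Lambda_k,\qquad \Pi_i=\Pi-x_ix_i^\top\otimes\Lambda_i,$$

$$C_i=(x_i\otimes I)^\top\Pi_i^{-1}(x_i\otimes I),\qquad H_i=(x_i\otimes I)^\top\Pi^{-1}(x_i\otimes I).$$

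The Woodbury identity gives

$$\Psi_i=(\kappa\Gamma^{-1}+C_i^{-1})^{-1},\qquad H_i=(\Lambda_i+C_i^{-1})^{-1}=\Psi_i-\Psi_i\Omega_{T_i}(\Sigma+\Psi_i)\Psi_i .$$

Let $\mathrm{tr}_K$ denote the sum of the $K$ diagonal $J\times J$ blocks. Applying it to $\Pi\Pi^{-1}=I$ gives $\sum_i\Lambda_iH_i=KI$. Equivalently,

$$n^{-1}\sum_iC_i^{-1}H_i=(1-K/n)I.\tag{11}$$

*Convergence of $\Psi_i$.* The singular values of an $n'\times K$ standard Gaussian matrix lie within $\sqrt K+y$ of $\sqrt{n'}$, except with probability $2e^{-y^2/2}$. So, outside events of summable probability, $\Pi/n$ and all $\Pi_i/n$ have eigenvalues in a fixed compact subset of $(0,\infty)$.

Since $x_i$ is independent of $\Pi_i$, the Hanson–Wright inequality bounds the probability that $\|C_i-\mathrm{tr}_K\Pi_i^{-1}\|>n^{-1/4}$ by $O(e^{-c\sqrt n})$ for some $c>0$. Also $\Pi_i^{-1}-\Pi^{-1}$ has rank at most $J$ and norm $O(1/n)$. Hence, almost surely,

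$$\max_i\|C_i-\mathrm{tr}_K\Pi^{-1}\|\to0,$$

and $\mathrm{tr}_K\Pi^{-1}$ stays in a compact set of positive definite matrices.

Let $C$ be a subsequential limit. Put $\Psi'=(\kappa\Gamma^{-1}+C^{-1})^{-1}$, $\mathcal I'=\mathcal I(\Sigma+\Psi')$ and $\Xi'=\rho(\mathcal I'^{-1}-\Psi')\succ0$. By (11), $\Psi'-\Psi'\mathcal I'\Psi'=(1-\kappa)C$. Inverting gives

$$C^{-1}=(1-\kappa)\{\Psi'^{-1}+(\mathcal I'^{-1}-\Psi')^{-1}\}=(1-\kappa)\Psi'^{-1}+\kappa\Xi'^{-1}.$$

Thus $\Psi'^{-1}=\Gamma^{-1}+\Xi'^{-1}$, so $(\Xi',\Psi')$ solves (2). Lemma 4 now gives $\max_i\|\Psi_i-\Psi\|\to0$. Each $P_{ii}$ is $\mathrm{Beta}(K/2,(n-K)/2)$, so also $\max_i|P_{ii}-\kappa|\to0$.

*Conclusion.* The vectors $\check m_i$, $m_i-\check m_i$ and $\epsilon_i$ are independent, with covariances $\Gamma P_{ii}/\kappa-\Psi_i$, $\Psi_i$ and $\Sigma$. Gaussian conditioning gives $u_i=\Omega_{T_i}(\Sigma+\Psi_i)(e_i-\check m_i)$ and $\hat m_i=\check m_i+\Psi_iu_i$. By (3),

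$$G_0s_i=\hat m_i-\Psi u_i=\check m_i+(\Psi_i-\Psi)u_i .$$

As a linear function of $e$, $\check m_i$ does not involve $e_i$, which proves (b). Part (a) follows from $\Gamma-\Psi=G_0\Gamma=G_0(\Gamma+\Xi)G_0^\top$.

Finally, $t^\top u_i+c_{T_i}^\top\hat m_i$ is the conditional mean of $t^\top\Omega_{T_i}(\Sigma)\epsilon_i+c_{T_i}^\top m_i$ given all observed outcomes. Equivalently, it is the conditional mean given $\check m_i$ and $e_{i,1:T_i}$. Its variance is continuous in $(P_{ii},\Psi_i)$, so Lemma 5 gives (c). ∎

## C The shrinkage estimator has the stated variance and bias

We prove Theorem 1. We work under MCAR, and pass to (1) by contiguity in the last step.

**Step 1: fixed coefficients behave like random effects.** Write $\gamma_{j,W_i}=\gamma_j^0+w_i\gamma_j^1$. Let $\bar B$ collect the columns of $B$ and all the $\gamma_j^0,\gamma_j^1$. Pass to a subsequence along which $\bar B^\top V\bar B\to\bar\Gamma$. Then $|\gamma|$ converges to some $g$.

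Let $\tilde X$ be the centered covariate matrix and $U$ an orthonormal basis of its column space, chosen as a function of $P$. Write $\tilde X\bar B=UF$. The law of $\tilde X$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $\mathbf 1$. Those that also preserve $P$ act on $F$ as the full orthogonal group. Hence, on a possibly enlarged probability space, $F=O(F^\top F)^{1/2}$, where $O$ is a uniformly distributed orthonormal frame independent of $(P,F^\top F)$. Also $F^\top F/n\to\bar\Gamma$.

Replace $F^\top F$ by an independent $\mathrm{Wishart}(K,\bar\Gamma/\kappa)$ matrix. This turns $UF$ into a matrix $y$ that is independent of $(W,T,\epsilon)$ and satisfies

$$y\mid P\sim\mathcal N(0,P\otimes\bar\Gamma/\kappa),\qquad\|\tilde X\bar B-y\|_F=o_p(\sqrt n).$$

Call its columns $m$, $y^{j,0}$ and $y^{j,1}$. They inherit the relations $\sum_jd_jy^{j,0}=\sum_jd_jy^{j,1}=0$. With $e=m+\epsilon$ we are in the model of section B.2.

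Put $e^\circ=\tilde XB+\epsilon$. On the observed entries,

$$r_i=e_i^\circ-\nu-w_i\delta,\qquad\delta=\sqrt{\pi_0\pi_1}\,(\Delta-\tau),\tag{12}$$

where $\nu$ and $\delta$ are $O_p(n^{-1/2})$.

**Step 2: the estimates (5) are consistent.** By (12), we may replace $r$ by the observed part of $e$ in (5). Given $(P,T)$, the resulting quadratic forms divided by $n$ have variance $O(1/n)$. With $D_{ij}=1\{T_i\ge j\}$, the conditional mean of the form in $P$ is

$$\frac{\Sigma_{jk}}n\sum_iP_{ii}D_{ij}D_{ik}+\frac{\Gamma_{jk}}{n\kappa}\sum_{i,i'}P_{ii'}^2D_{ij}D_{i'k}.$$

Changing one $T_i$ changes this by $O(1/n)$, so it concentrates. Since $\max_i|P_{ii}-\kappa|\to0$ and $\sum_{i'}P_{ii'}^2=P_{ii}$, its limit is

$$\kappa p_{\max(j,k)}(\Sigma+\Gamma)_{jk}+(1-\kappa)p_jp_k\Gamma_{jk}.$$

Likewise $r_{\cdot j}^\top r_{\cdot k}/n\to p_{\max(j,k)}(\Sigma+\Gamma)_{jk}$. So (5) is consistent. By Lemma 4, so are all the other plug-in quantities.

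**Step 3: linearization.** Write the braces in (4) as $(\hat{\mathbf M}r)_i$, and let $\mathbf M$ be the same matrix at the true parameter values. Then $\mathbf M$ is bounded and $\|\hat{\mathbf M}-\mathbf M\|\to0$. By Lemma 6(b), $n^{-1}\sum_i\mathbf M_{ii}\to\sum_jd_jA_j=I$. From (10) and (12),

$$\sqrt N(\hat\tau^\theta-\tau)=n^{-1/2}\sum_iw_i(\hat{\mathbf M}e^\circ)_i+o_p(1).$$

We next replace $\hat{\mathbf M}$ by $\mathbf M$. The matrix $\hat{\mathbf M}$ is a fixed finite linear combination of matrices $\mathbf N$ and $\mathbf N\hat Q$, where each $\mathbf N$ is bounded and depends only on $(P,T)$. The scalar coefficients are consistent, so (9) handles them.

It remains to handle $\hat Q$. Perturbing the entries of $(\Sigma,\Gamma/\kappa)$ by at most $\eta$ changes the working covariance by $\mathbf E=\sum_k\eta_k\mathbf E_k$. Here $|\eta_k|\le\eta$, and the finitely many $\mathbf E_k$ are bounded and independent of $W$. For small $\eta$, the perturbed inverse is $Q_\eta=\sum_{l\ge0}(-Q\mathbf E)^lQ$. Expand each power into monomials in the $\eta_k$ and apply (9) to each. This gives, for a constant $c$,

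$$\mathbb E\Big[\sup_{|\eta_k|\le\eta}\Big\|n^{-1/2}\sum_iw_i\{\mathbf N(Q_\eta-Q)e^\circ\}_i\Big\|\;\Big|\;P,T,e^\circ\Big]\le\frac{c\|e^\circ\|}{\sqrt n}\sum_{l\ge1}(c\eta)^l .$$

Letting $\eta\downarrow0$ justifies the replacement. By (9) we may then replace $e^\circ$ by $e$. With $\varphi_i=\ell^\top(\mathbf Me)_i$,

$$\sqrt N(\hat\tau_J^\theta-\tau_J)=Z_n+o_p(1),\qquad Z_n=n^{-1/2}\sum_iw_i\varphi_i .$$

**Step 4: the limit law.** Expanding the normalizing constants in (1) shows that the log likelihood ratio against MCAR is

$$n^{-1/2}\sum_i(X_i-\mu)^\top\gamma_{T_i,W_i}-g^2/2+o_p(1).$$

The first term equals $S_n+o_p(1)$, where $S_n=n^{-1/2}\sum_i(y_i^{T_i,0}+w_iy_i^{T_i,1})$. Indeed, given everything except $T$, the difference is a sum of independent centered terms with total variance $o_p(1)$.

Given $(P,T,W)$, the pair $(Z_n,S_n)$ is exactly Gaussian and centered. By (10) and Lemmas 5(a) and 6(a), its variances tend to $\sigma_\theta^2$ and $g^2$.

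For the covariance, write $y_i^{j,1}=k_j^\top m_i$ plus a part that is independent of $(m,\epsilon)$ given $P$. The regression coefficients can be chosen with $\sum_jd_jk_j=0$, and they satisfy $\sum_jd_jk_j^\top\Gamma k_j\le g^2$. By (10), the terms $y^{j,0}$ contribute nothing. The covariance therefore tends to

$$\beta=\sum_jd_jk_j^\top\mathrm{Cov}(m,\varphi\mid T=j)=(1-\theta)\sum_jd_jk_j^\top\Gamma f_j .$$

Cauchy–Schwarz gives $|\beta|\le b_\theta g$. The log likelihood ratio tends to $\mathcal N(-g^2/2,g^2)$, so (1) is contiguous to MCAR and the consistency statements carry over. Le Cam's third lemma gives the limit $\mathcal N(\beta,\sigma_\theta^2)$ under (1). ∎

## D No test does better

We prove Theorem 3.

**Step 1: a prior that makes the random effects exact.** For $n\ge K+J$, draw a $K\times J$ matrix $Z$ with density proportional to $\det(I+ZZ^\top)^{-n/2}$. Set

$$\mu=0,\qquad V=(I+ZZ^\top)^{-1},\qquad B=Z(\Gamma/\kappa)^{1/2}.$$

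The determinant cancels against the one in the Gaussian density of the covariate matrix $X$. So $(Z,X)$ has joint density proportional to

$$\exp\{-(\|X\|_F^2+\|XZ\|_F^2)/2\}.$$

Integrating out $Z$ leaves $\det(X^\top X)^{-J/2}e^{-\|X\|_F^2/2}$. This is integrable for $n\ge K+J$, so the prior is proper. It is also invariant under left rotations, so the uncentered projection $P$ onto the columns of $X$ is uniformly distributed. Given $X$, the columns of $Z$ are independent $\mathcal N(0,(X^\top X)^{-1})$. Hence $m=XB\sim\mathcal N(0,P\otimes\Gamma/\kappa)$ given $X$, exactly as in section B.2.

The matrix $B^\top X^\top XB$ is $\mathrm{Wishart}(K,\Gamma/\kappa)$ marginally, and $\mathrm{Wishart}(n,B^\top VB)$ given $Z$. So $B^\top VB\to\Gamma$ in prior probability. Choose $\delta_n\to0$ such that the set $\mathcal B_n=\{\|B^\top VB-\Gamma\|\le\delta_n\}$ has prior probability tending to one.

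**Step 2: two hypotheses.** Let $R_\theta=h\theta q_\theta/v_\theta$. This is continuous on $[0,1]$, and $R_0=0$. If $R<R_1$, choose $\theta$ with $R_\theta=R$, taking $\theta=0$ when $R=0$. Otherwise choose $\theta=1$. Take $t$ and $c$ from Lemma 5, and put $\lambda=h/v_\theta$. Compare the following mixtures over the prior.

- *Null:* $\alpha=\tau=0$ and $\gamma_{j,W_i}=-\lambda w_iBc_j$.
- *Alternative:* $\gamma=0$, $\tau=\lambda t/\sqrt N$ and $\alpha=-\pi_1\tau$.

Under the alternative, $\tau_J=h/\sqrt N$ because $t_J=v_\theta$. Under the null, $|\gamma|\to R_\theta\le R$ uniformly on $\mathcal B_n$. So an $R$-valid test has level at most $\alpha_0+o(1)$ under the null mixture.

**Step 3: the null is asymptotically a Gaussian shift.** Let $\mathbb P_0$ be the mixture with $\alpha=\tau=0$ and $\gamma=0$. Define

$$S=-\lambda n^{-1/2}\sum_iw_ic_{T_i}^\top m_i,\qquad \varsigma^2=\mathrm{Var}_{\mathbb P_0}(S\mid X,T,W).$$

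The variable $\varsigma^2$ is bounded, and $\varsigma^2\to\lambda^2\sum_jd_jc_j^\top\Gamma c_j=R_\theta^2$ by (10).

The density of the null mixture with respect to $\mathbb P_0$, for the joint law of $(X,m,T,W,\epsilon)$, is

$$\mathcal L=e^S\Big/\prod_i\sum_jd_j\exp(-\lambda n^{-1/2}w_ic_j^\top m_i).$$

We have $\sum_jd_jc_j=0$, $n^{-1}\sum_iw_i^2m_im_i^\top\to\Gamma$ and $\max_i\|m_i\|=o_p(\sqrt n)$. So the logarithm of the denominator tends to $R_\theta^2/2$.

Thus $\mathcal L/\mathcal L'\to1$, where $\mathcal L'=e^{S-\varsigma^2/2}$. The density $\mathcal L'$ has mean one and a bounded second moment. Therefore

$$\mathbb E|\mathcal L-\mathcal L'|=2\,\mathbb E(\mathcal L'-\mathcal L)_+\to0,$$

and we may replace the null by the law with density $\mathcal L'$. Under that law, $(X,T,W)$ is distributed as under $\mathbb P_0$. Given these variables, $m$ keeps its covariance and has mean $-\lambda n^{-1/2}(P\otimes\Gamma/\kappa)(w_ic_{T_i})_i$.

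**Step 4: Neyman–Pearson.** The two hypotheses now give $(X,T,W)$ the same law. Conditionally, the observed outcomes are Gaussian with common precision $Q$ and mean difference

$$\zeta=\lambda n^{-1/2}\big\{(w_it)_i+(P\otimes\Gamma/\kappa)(w_ic_{T_i})_i\big\}.$$

We have $\zeta^\top Qe=\lambda n^{-1/2}\sum_iw_i(t^\top u_i+c_{T_i}^\top\hat m_i)$, and $\zeta^\top Q\zeta$ is its conditional variance under $\mathbb P_0$. By (10) and Lemma 6(c), $\zeta^\top Q\zeta\to\lambda^2\sigma_\theta^2$.

The log likelihood ratio therefore tends to $\mathcal N(\mp\lambda^2\sigma_\theta^2/2,\lambda^2\sigma_\theta^2)$ under the two hypotheses. The Neyman–Pearson lemma bounds the power under the alternative mixture by $\Phi(\lambda\sigma_\theta-z)+o(1)$. Some parameter in $\mathcal B_n$ obeys the same bound, and these parameters form a trial sequence. Finally,

$$\lambda\sigma_\theta=\frac{\lambda\{v_\theta-\theta(1-\theta)q_\theta^2\}}{\sigma_\theta}=\frac{h-R_\theta b_\theta}{\sigma_\theta}=\frac{h-Rb_\theta}{\sigma_\theta},$$

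because either $R_\theta=R$ or $b_\theta=0$. This proves (a).

By Theorem 1, the test (6) with any $\theta'$ is $R$-valid and has limiting power $\Phi\{(h-Rb_{\theta'})/\sigma_{\theta'}-z\}$. The bound just proved applies to each of these tests. So the $\theta$ of Step 2 is a maximizer, which proves (b). ∎

## E The standard estimators fall short

We prove Proposition 2.

**(a)** Under monotone dropout, MMRM⊗ reduces to sequential regressions [16]. Let $\tilde\tau^{(j)}$ be the ANCOVA estimates for visits $1,\dots,j$ among subjects with $T_i\ge j$. Let $\hat\eta_j$ be the coefficient of $Y_{<j}$ when $Y_j$ is regressed on $(1,W,X,Y_{<j})$ in that sample. Then

$$\hat\tau_j=\tilde\tau_j^{(j)}+\hat\eta_j^\top(\hat\tau_{<j}-\tilde\tau^{(j)}_{<j}).$$

The residual degrees of freedom grow linearly in $n$, so $\hat\eta_j$ is consistent. By induction, $(L^{-1}\hat\tau)_j$ equals the ANCOVA estimate for $(L^{-1}Y)_j$ in that sample, up to $o_p(n^{-1/2})$.

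Given $(X,W,T)$, these $J$ estimates are independent, normal and unbiased. Their variances are $1/\mathrm{RSS}_j$, where $\mathrm{RSS}_j$ is the residual sum of squares of $W$ on $(1,X)$ in the $j$th sample. By (10), $\mathrm{RSS}_j/N\to p_j-\kappa$ under MCAR, and by contiguity also under (1). This gives $v_\otimes$ and, in the same way, $v_{\rm ANCOVA}$.

We have $v_\otimes\le v_{\rm ANCOVA}$ because $\sum_jL_{Jj}^2=\Sigma_{JJ}$. By (7),

$$v_\otimes=[\Sigma+\Xi_\infty+\mathcal D(\Sigma+\Xi_\infty)]_{JJ}.$$

Since $\Psi\prec\Xi\preceq\Xi_\infty$, we get $v_1<v_\otimes$.

**(b)** The inequality follows from $\Psi\prec\Xi$ and the strict monotonicity of $\mathcal D(\cdot)_{JJ}$. As $\kappa\uparrow p_J<1$, $v_\otimes$ diverges while $v_1$ stays bounded by Lemma 4. As $\kappa\uparrow1$, $v_1\ge\rho\,\mathcal D(\Sigma)_{JJ}\to\infty$, while $v_0\le[\Sigma+\Gamma+\mathcal D(\Sigma+\Gamma)]_{JJ}$.

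**(c)** Without dropout, $\mathcal D=0$, $\Xi=\rho\Sigma$ and $a_J=\ell$. So (8) gives $\sigma_\theta^2=\min_xv(x)$. Using only the last visit restricts $x$ to multiples of $\ell$. The unique minimizer $(\rho\Sigma+\Gamma)^{-1}\Gamma\ell$ has that form exactly when $\Gamma\ell$ is a multiple of $\Sigma\ell$. Part (a) gives $v_\otimes=v_{\rm ANCOVA}=(1+\rho)\Sigma_{JJ}=v(\ell)$.

For MMRM, factor the likelihood into two parts. The first is the law of the differences $Y_j-Y_J$, which does not involve $X$. The second is the regression of $Y_J$ on $(1,W,X)$ and those differences. The fitted shared coefficient is then $\hat B\hat x$. Here $\hat B$ is the ANCOVA coefficient matrix, and $\hat x$ minimizes the ANCOVA residual variance of $Y^\top x$ subject to $\mathbf 1^\top x=1$. In particular $\hat x\to\Sigma^{-1}\mathbf 1/\mathbf 1^\top\Sigma^{-1}\mathbf 1$.

Let $\Delta_X$ and $\Delta_\epsilon$ be the arm differences in the means of $X$ and $\epsilon$. The MMRM estimate is $\Delta_J-\Delta_X^\top\hat B\hat x$, so its error is

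$$\ell^\top\Delta_\epsilon+\Delta_X^\top B(\ell-\hat x)-\Delta_X^\top(\hat B-B)\hat x .$$

Given $W$, the quantities $\Delta_\epsilon$, $\Delta_X$ and $\hat B$ are independent. Given $(X,W)$, the vector $(\hat B-B)^\top\Delta_X$ is normal with covariance $(\Delta_X^\top S_X^{-1}\Delta_X)\Sigma$, where $S_X$ is the within-arm scatter matrix. Hotelling's distribution gives $N\Delta_X^\top S_X^{-1}\Delta_X\to\rho$.

After scaling by $\sqrt N$, the vectors $\Delta_\epsilon$, $B^\top\Delta_X$ and $(\hat B-B)^\top\Delta_X$ therefore tend to independent centered normals with covariances $\Sigma$, $\Gamma$ and $\rho\Sigma$. This gives the stated variance. ∎
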